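# Coded Data Rebalancing for Arbitrarily Coded Storage: The Optimal Tradeoff between Storage, Reliability and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed databases whose $K$ nodes share a broadcast link and are rebalanced whenever a node leaves or joins. For databases with $r$ copies of every bit, Krishnan *et al.* showed that the optimal load of a node removal is $r/(r-1)$, in units of $1/K$ of the file. Vaishya *et al.* reduced the required file size to cubic at a higher load, and left rebalancing of erasure-coded databases open.

We solve this problem for nodes that may re-encode their contents, with no requirement that the code be systematic. Suppose that the total storage is $r$ times the file size and that any fraction $s$ of the nodes must recover the file. The least removal load that large systems can sustain over long runs of removals is the least $L$ satisfying
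$$\int_0^s\min\Big\{r,\;L\,\frac{1-w}{w}\Big\}\,dw\ \ge\ 1 .$$
This load equals $r/(r-1)$ only when $s=1/r$, and for fixed $s$ it decays as $1/\ln r$. The converse covers nonlinear and interactive schemes and holds for the amortized load. For $s<1$, an explicit Reed–Solomon scheme with cubic file size attains the bound asymptotically at every removal, in every sequence of removals and additions. Up to rounding, an addition costs only what the new node stores. For sequences of removals with nondecreasing node sizes and integer per-node budgets, the construction is exactly optimal for every finite number of nodes.

## I. Introduction

Storage clusters change size while they hold data. When a node leaves, the survivors must take over its share of the storage and restore the lost redundancy. When a node joins, it must be given its share. The communication that does this is called *data rebalancing*, and the aim is to use as little of it as possible.

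Krishnan, Lalitha and Natarajan [2] formulated this problem for replicated databases on a broadcast link. For a file of $F$ symbols on $K$ nodes, we measure communication in units of $F/K$. With replication factor $r$, uncoded rebalancing after a removal has load $r$. It was shown in [2] that coded transmissions achieve $r/(r-1)$, and that no $r$-balanced replicated database does better. That construction needs a file size divisible by $(K+1)!/r!$. Random placements were treated in [3]. Vaishya, Chandramouli, Kale and Krishnan [1] used cyclic placement to obtain file size $O(K^3)$, with a load that tends to $(r+1)/2$ for fixed $r\ge3$. They closed by asking about rebalancing of erasure-coded storage.

Under replication, the single number $r$ fixes both the storage cost and the protection against failures. With general codes these are separate parameters: the storage overhead $r$, and the fraction $s$ of nodes from which the file must be recoverable. We determine the optimal sustained load for large systems as a function of both.

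For example, let $r=3$ and let $K$ be large. Cyclic replication has load $2$ and the best replication has load $1.5$. Both tolerate two failures. Maintaining a maximum distance separable (MDS) code also costs $1.5$. Our scheme has load $0.656$ while tolerating the loss of half the nodes, and its load approaches $0.525$ if only a fixed number of failures must be tolerated. Both values are optimal. The saving comes from storing different parts of the data with different amounts of redundancy.

Section II gives the model and the main results. Theorem 1 is the asymptotic tradeoff, and Theorem 2 is the exact solution for finite sequences of removals. Sections III and IV present the schemes for removal and addition. Section V proves the lower bounds for removal. Section VI gives numerical comparisons, and Section VII lists open questions.

*Notation:* We write $a^+=\max(a,0)$. A symbol is an element of $\mathbb F_q$, and entropies are in $q$-ary units. The only polynomial of degree less than $0$ is the zero polynomial. For a set $X$ of nodes, $D_X$ denotes their joint contents.

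### A. Relationship to Other Repair and Scaling Problems

The closest analogue of our result is the functional-repair tradeoff of Dimakis *et al.* [4]. There the number of nodes is fixed, a newcomer replaces each failed node, and the survivors keep their contents. When all survivors help and $K$ is large, that tradeoff reads $\int_0^s\min\{r,L(1-w)\}\,dw\ge1$ in our units. Broadcast versions, again for a fixed number of nodes, are studied in [5]. In rebalancing there is no newcomer after a removal, and the size and contents of every survivor change.

Adaptive storage [6], storage scaling [7] and convertible codes [8] do change the number of nodes. They concern the cost of passing between codes with prescribed parameters, chiefly MDS codes. In our problem, the best code to use at one step depends on the steps that may follow, and it is in general far from MDS.

Luby [9] considers a fixed number of nodes that fail at random and are replaced. He determines the optimal read rate of a repairer in the limit of vanishing redundancy. We borrow two ideas from that line of work. Our Lemma 3 adapts his replay argument, which is a form of the cut-set bound of [4]. The idea that redundancy should decrease with the time since data was last refreshed comes from liquid storage [10].

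Cut-set bounds of this kind are usually attained through the multicast theorem of network coding [11]. Our construction is deterministic, and its field size and file size do not depend on the number of events. Its transmissions use partial fractions in the manner of cross-subspace alignment for private information retrieval [12]. There the aligned interference is discarded. Here it is kept and replaces a whole stored codeword, which is what allows the scheme to meet all the cut bounds at once.

## II. Rebalancing Schemes for Coded Databases

The file $W$ is uniformly distributed on $\mathbb F_q^F$. Each node $j$ stores a function $D_j$ of $W$. As in [1], [2], the nodes share a noiseless broadcast link.

An *event* is either the removal of a node, whose contents are lost without warning, or the addition of an empty node. The *history* consists of the initial set of nodes and the events so far. It is independent of $W$ and is known to all nodes and to readers of the file.

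**Definition 1 (Rebalancing scheme).** A scheme specifies the initial contents and a finite *rebalancing phase* after each event, subject to the following rules.

1. The nodes present broadcast symbols one at a time. The history and the earlier symbols of the phase determine who speaks next and when the phase ends.
2. Each symbol is a function of the history, the speaker's contents and the earlier symbols of the phase.
3. When the phase ends, each node replaces its contents by a function of the history, its old contents and the symbols of the phase. It retains nothing else.

The *traffic* of a phase is the number of symbols broadcast, averaged over $W$. If there were $K$ nodes before the event, the *load* is the traffic divided by $F/K$. We denote it by $L_{\mathsf{rem}}$ or $L_{\mathsf{add}}$, according to the event. This is the normalization of [1].

**Definition 2.** A database on $K$ nodes is *$(r,s)$-balanced* if every node stores $\alpha(K)=\lceil rF/K\rceil$ symbols and the contents of any $\lceil sK\rceil$ nodes determine $W$. It is *strictly balanced* if, in addition, $H(D_j)=\alpha(K)$ for every node $j$. An *$(r,s)$-scheme for the range $[M,N]$* keeps the database $(r,s)$-balanced, initially and after every phase, for all histories in which $M\le K\le N$ throughout.

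Strict balance means that no node's contents can be compressed. The replicated databases of [1], [2] have this property.

For real $r>1$ and $1/r\le s\le1$, define
$$G_L(v)=\int_0^v\min\Big\{r,\;L\,\frac{1-w}{w}\Big\}\,dw,\qquad L^*=L^*(r,s)=\min\{L\geq 0:\ G_L(s)\ge1\}.\tag{1}$$

**Theorem 1.** *Let $r>1$ and $1/r\le s\le 1$.*

1. *Suppose that $s<1$, $M\ge\max\{r,\frac1{1-s}\}$ and $q\ge2N$. For every $F$ there is an explicit linear $(r,s)$-scheme for the range $[M,N]$ in which every event that occurs on $K$ nodes has load*
$$L_{\mathsf{rem}}\le\Big(1+\frac1{\lfloor(1-s)K\rfloor}\Big)L^*+\frac{K^2}{F}\qquad\text{or}\qquad L_{\mathsf{add}}\le\frac{rK}{K+1}+\frac{K^2}{F},\tag{2}$$
*respectively. If also $M\ge1+r/L^*$, the database is always strictly balanced.*

2. *For every $\varepsilon>0$ there is $M_0=M_0(r,s,\varepsilon)$ with the following property. Let $M\ge M_0$, $N\ge M_0M$ and $F\ge N^2$, and take any $(r,s)$-scheme for the range $[M,N]$. Start with $N$ nodes and remove uniformly random nodes until $M$ remain. Then the expected total traffic is at least*
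$$(L^*-\varepsilon)\sum_{K=M+1}^N\frac FK .$$
*In particular, some removal has load at least $L^*-\varepsilon$.*

3. *Every addition that results in a strictly balanced database has $L_{\mathsf{add}}\ge rK/(K+1)$.*

Thus $L^*$ is the optimal removal load, both in the worst case and amortized, when $M\to\infty$, $N/M\to\infty$ and $F\ge N^3$. The following claim, proved in the Appendix, evaluates it.

**Claim 1.** *The number $L^*(r,s)$ is the unique root in $(0,\frac r{r-1}]$ of*
$$L\Big(1-s+\ln\frac{s(r+L)}{L}\Big)=1.\tag{3}$$
*It is continuous in $s$, and it equals $\frac r{r-1}$ if and only if $s=1/r$. For fixed $s$, $L^*\sim1/\ln r$ as $r\to\infty$. Also, $L^*(r,1)\sim\frac1{2(r-1)}$ as $r\to1$.*

**Remark 1 (A fixed number of failures).** Suppose that only a fixed number of failures must be tolerated, as in replication. Part 2 applies with $s=1$. Part 1 applies with any $s<1$ once $M$ is large. By continuity, the optimal asymptotic load is $L^*(r,1)$. The optimum of [2] exceeds this by a factor asymptotic to $\ln r$ as $r\to\infty$.

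**Remark 2 (File size).** Part 1 has no divisibility conditions. The choice $F=N^3$ makes the terms $K^2/F$ at most $1/N$, however many events occur. The bounds (2) also hold when $r$ grows with $K$. For $M\ge2r\ge4$ and $s=1/2$, they give removal load $O(1/\log r)$, although strict balance may then fail. Cyclic replication has load $\Theta(K)$ when $r$ and $K-r$ are both proportional to $K$ [1].

Long runs are needed in part 2 because a database with spare redundancy can absorb a few removals cheaply. Our second result accounts for this exactly, and allows several nodes to leave in one event.

Fix integers $K_0>K_1>\dots>K_T\ge1$, node sizes $1\le\alpha_0\le\dots\le\alpha_T$, and budgets $\beta_1,\dots,\beta_T\ge0$. At stage $0$ there are $K_0$ nodes, each storing $\alpha_0$ symbols. At stage $t\ge1$, any $K_{t-1}-K_t$ nodes are removed. A phase of traffic at most $K_t\beta_t$ follows, divided among the survivors in any way. Each survivor then stores $\alpha_t$ symbols. For integers $0\le x\le K_t$, put
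$$C_t(x)=\min\Big\{F,\ \min_{0\le a\le t}\Big[x\alpha_a+\sum_{b=a+1}^t\beta_b(K_b-x)\Big]\Big\}.\tag{4}$$

**Theorem 2.** *In this setting the following hold.*

1. *For every scheme, the entropy $H(D_X)$ after stage $t$, averaged over all histories and all sets $X$ of $x$ survivors, is at most $C_t(x)$. In particular, the file can survive every history only if $C_t(K_t)=F$ for all $t$.*

2. *Suppose that $C_t(K_t)=F$ for all $t$ and that $q\ge2K_0$. Then one explicit linear scheme has $H(D_X)=C_t(|X|)$ for every history, every stage $t$ and every set $X$ of survivors.*

*Consequently, let $q\ge2K_0$ and let thresholds $k_t\le K_t$ be given. There is a scheme in which any $k_t$ nodes recover the file after stage $t$, for every $t$, if and only if $C_t(k_t)=C_t(K_t)=F$ for all $t$.*

The scheme in part 2 does not depend on the thresholds. It meets every such requirement that any scheme with the same storage and traffic can meet.

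## III. Proof of Theorem 1: Rebalancing for Node Removal

### A. Intuition for the Rebalancing Scheme

We store a list of Reed–Solomon codewords, called *rows*. Each node holds one symbol of each row. A row of dimension $\kappa$ carries $\kappa$ symbols of information and can be read from any $\kappa$ nodes. We call $\kappa$ its *length*. As nodes leave, the longest rows become unsafe, while the survivors gain room for more rows. Rebalancing must therefore move information from long rows to short ones.

A symbol known to every node can be put into any row without communication. The main step is a way for $n$ nodes, each sending one symbol, to take $n$ symbols out of the rows and make them known to all. This step empties a longest row and also shortens the next longest ones. We repeat it as often as the budget allows, and then put the extracted symbols into the shortest rows.

### B. Example

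Let $F=6$. Five nodes with distinct nonzero points $z_j$ store the values at $z_j$ of
$$f_1=a_0+a_1z+a_2z^2,\qquad f_2=b_0+b_1z+b_2z^2 .$$
Any three nodes recover the file. One node is now removed. Each survivor may store three symbols, and we want any two survivors to recover the file.

Each survivor broadcasts its value of
$$f_1+\frac{f_2}{z}=\frac{b_0}{z}+(a_0+b_1)+(a_1+b_2)z+a_2z^2 .$$
The four values determine the four coefficients on the right. Knowing $b_0$, each node computes its value of $(f_2-b_0)/z=b_1+b_2z$. It then stores its values of
$$b_1+b_2z,\qquad b_0+(a_0+b_1)z,\qquad (a_1+b_2)+a_2z .$$
Any two nodes recover these three polynomials, and hence the file. The traffic is $4$. Lemma 3 below shows that any traffic $\gamma$ achieving this must satisfy $6\le 2\cdot2+\gamma/2$, so $4$ is optimal.

### C. Algorithm for Rebalancing for Node Removal

Choose disjoint sets $Z,P\subseteq\mathbb F_q$, each of size $N$. Every node present has its own point $z_j\in Z$. The point of a removed node may be reused later.

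A *row database* consists of integers $\kappa_1,\dots,\kappa_\alpha\ge0$ with sum $F$, and polynomials $f_1,\dots,f_\alpha$ with $\deg f_i<\kappa_i$. The $F$ coefficients of these polynomials are the image of $W$ under an invertible linear map determined by the history. Node $j$ stores $(f_1(z_j),\dots,f_\alpha(z_j))$. A row of length $0$ is *empty*.

Define the *deficit* by
$$\Phi(x)=\sum_i(\kappa_i-x)^+,\qquad x=0,1,2,\dots$$
The polynomials are independent and uniform, and $x$ evaluations of $f_i$ have entropy $\min(\kappa_i,x)$. Hence every set $X$ of nodes satisfies
$$H(D_X)=F-\Phi(|X|).\tag{5}$$

During a phase we also keep a *pool* of symbols known to all nodes. Every operation will preserve the following property:

$(\ast)$ The row coefficients and the pool together are an invertible linear image of $W$.

When the pool is empty, $(\ast)$ says that the rows form a row database. Ties and other choices below are resolved by any fixed rule.

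**Algorithm 1: PUBLISH.** This is run by $n\le N$ nodes and requires $\Phi(n)=0$. It does nothing if all rows are empty.

1. Number the rows so that row $1$ is longest.
2. Starting from the numbers $\kappa_2,\dots,\kappa_\alpha$, subtract $1$ from a currently largest one. Do this $n-\kappa_1$ times, stopping early if none is positive. Let $\delta_i$ be the total subtracted from $\kappa_i$, and let $I=\{i\ge2:\delta_i>0\}$.
3. Choose disjoint sets $P_i\subseteq P$ with $|P_i|=\delta_i$ for $i\in I$, and put $p_i(z)=\prod_{c\in P_i}(z-c)$. Write
$$f_i=p_ih_i+e_i,\qquad \deg e_i<\delta_i,\quad \deg h_i<\kappa_i-\delta_i,$$
and let $g=f_1+\sum_{i\in I}h_i$.
4. Each node $j$ broadcasts the symbol
$$y_j=f_1(z_j)+\sum_{i\in I}\frac{f_i(z_j)}{p_i(z_j)}=g(z_j)+\sum_{i\in I}\frac{e_i(z_j)}{p_i(z_j)}.\tag{6}$$
5. Everyone decodes the $\kappa_1$ coefficients of $g$ and the $\delta_i$ coefficients of each $e_i$, and adds them to the pool.
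6. Row $1$ becomes empty. For $i\in I$, row $i$ becomes $h_i$, of length $\kappa_i-\delta_i$.

**Algorithm 2: FILL.** While the pool is nonempty, remove a symbol $m$ from it and choose a shortest row $i$. Replace $f_i$ by $f_i+mz^{\kappa_i}$ and increase $\kappa_i$ by $1$.

**Algorithm 3: Node removal.** The inputs are the number $n$ of survivors, a budget $\beta$, and the new node size $\alpha'\ge\alpha$.

1. The survivors run PUBLISH $\beta$ times.
2. Add $\alpha'-\alpha$ empty rows.
3. Run FILL.

The initial database is obtained by running FILL on $\alpha$ empty rows, with $W$ as the pool.

**Remark 3.** To run the algorithms, the nodes need only the row lengths and the evaluation points. A reader interpolates the rows and inverts the linear map in $(\ast)$. This map does not depend on the data and can be computed from the history. A large file can be treated as parallel blocks of $F$ symbols that share one map. The database is in general not systematic.

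### D. Correctness of Algorithm 3

**Lemma 1.** *PUBLISH uses at most $n$ broadcast symbols and preserves $(\ast)$. Its step 5 needs no stored data. It changes the deficit to*
$$\Phi'(x)=\big(\Phi(x)-(n-x)\big)^+,\qquad 0\le x\le n.\tag{7}$$

*Proof.* We may assume that some row is nonempty. Since $\Phi(n)=0$, we have $\kappa_1\le n$. Let $\delta=\sum_i\delta_i$, so that $\kappa_1+\delta\le n$. The sets $P_i$ exist because $\delta\le N$, and $p_i(z_j)\ne0$ because $P\cap Z=\emptyset$. Row $1$ is longest, so $\deg g<\kappa_1$.

For step 5, we show that the linear map $(g,(e_i)_{i\in I})\mapsto(y_j)_j$ in (6) is injective. Suppose that all $y_j$ are zero, and put $p=\prod_{i\in I}p_i$. The polynomial
$$gp+\sum_{i\in I}e_i\,\frac p{p_i}$$
has degree less than $\kappa_1+\delta\le n$ and vanishes at $n$ points. It is therefore zero. Reducing modulo $p_i$ shows that $p_i$ divides $e_i\,p/p_i$. Since $p_i$ is coprime to $p/p_i$ and $\deg e_i<\deg p_i$, we get $e_i=0$. Then $g=0$ as well.

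In step 6, node $j$ computes $h_i(z_j)=(f_i(z_j)-e_i(z_j))/p_i(z_j)$. The total number of symbols in the rows and the pool is unchanged. The old rows are recovered by $f_i=p_ih_i+e_i$ and $f_1=g-\sum_i h_i$. Thus $(\ast)$ is preserved.

It remains to prove (7). If $\kappa_1\le x$, both sides are zero. Otherwise, emptying row $1$ lowers $\Phi(x)$ by $\kappa_1-x$. As long as the remaining deficit at $x$ is positive, a longest remaining row has length greater than $x$. Each subtraction in step 2 therefore lowers this deficit by $1$, until it reaches zero. Since $(\kappa_1-x)+(n-\kappa_1)=n-x$, equation (7) follows. ∎

**Lemma 2.** *FILL needs no communication and preserves $(\ast)$. When it is run on $\alpha'\geq 1$ rows with deficit $\Phi$, it produces a row database with*
$$\Phi'(x)=\max\{\Phi(x),\,F-x\alpha'\}.$$

*Proof.* Each node knows $m$ and can add $mz_j^{\kappa_i}$ to its stored symbol. The step turns a pool symbol into a new coefficient, so $(\ast)$ is preserved.

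Rows only grow, so $\Phi'(x)\ge\Phi(x)$. The final lengths sum to $F$, so $\Phi'(x)\ge F-x\alpha'$. If no symbol is ever added to a row of length at least $x$, then $\Phi'(x)=\Phi(x)$. Otherwise a shortest row has length at least $x$ at some moment. All final lengths are then at least $x$, and $\Phi'(x)=F-x\alpha'$. ∎

By these lemmas, the initial database has $\Phi(x)=(F-x\alpha)^+$. Algorithm 3 can be run whenever $\Phi(n)=0$. It has traffic at most $n\beta$ and produces a row database with
$$\Phi'(x)=\max\big\{0,\ \Phi(x)-\beta(n-x),\ F-x\alpha'\big\},\qquad 0\le x\le n.\tag{8}$$

### E. Communication Load of Algorithm 3

Assume the hypotheses of part 1 of Theorem 1. Put $L=L^*$ and $\psi(v)=(1-G_L(v))^+$ for $0\le v\le1$. By (1), $\psi$ vanishes on $[s,1]$. The integrand in (1) is at most $r$, and $(1-w)/w$ is decreasing. Hence, for $0\le u\le v\le1$,
$$\psi(v)\ge1-rv,\qquad \psi(u)-\psi(v)\le r(v-u),\tag{9}$$
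and, if $u>0$,
$$\psi(u)-\psi(v)\le L\,\frac{1-u}{u}\,(v-u).\tag{10}$$

We show by induction on the events that, on $K$ nodes, the database has $\alpha(K)$ rows and satisfies
$$\Phi(x)\le F\,\psi(x/K),\qquad 0\le x\le K.\tag{11}$$
This gives $\Phi(\lceil sK\rceil)=0$, so the database is $(r,s)$-balanced by (5). The case $x=0$ of (11) always holds. The initial database satisfies (11) by (9). We treat removals here and additions in Section IV.

Suppose that one of $K$ nodes is removed. Let $\ell=\lfloor(1-s)K\rfloor=K-\lceil sK\rceil$. Since $\ell\ge1$, we have $\Phi(K-1)=0$. Run Algorithm 3 with
$$n=K-1,\qquad \alpha'=\alpha(K-1),\qquad \beta=\Big\lceil\Big(1+\frac1\ell\Big)\frac{LF}{K(K-1)}\Big\rceil .$$

Fix $1\le x\le K-1$, and put $u=x/K$ and $v=x/(K-1)$. We check that each term in (8) is at most $F\psi(v)$. This is clear for the first term. For the third, (9) gives $F-x\alpha'\le F(1-rv)\le F\psi(v)$.

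If $x\ge sK$, then $\Phi(x)=0$ and the second term is nonpositive. If $x<sK$, then $K-1-x\ge\ell$, so $(1+1/\ell)(K-1-x)\ge K-x$. By (10),
$$\beta(K-1-x)\ \ge\ \frac{LF(K-x)}{K(K-1)}\ =\ FL\,\frac{1-u}{u}\,(v-u)\ \ge\ F\big(\psi(u)-\psi(v)\big).$$
Since $\Phi(x)\le F\psi(u)$, the second term is at most $F\psi(v)$. Thus (11) holds on $K-1$ nodes.

The load is at most
$$\frac{K(K-1)\beta}{F}\le\Big(1+\frac1\ell\Big)L+\frac{K^2}{F},$$
as claimed in (2).

Next we check strict balance, which by (5) means that $\Phi(1)=F-\alpha(K)$. It holds initially, because $K\ge r$ gives $\alpha(K)\le F$. Suppose that $M\ge1+r/L$. At a removal we have $K-2\ge M-1\ge r/L$, so the integer $\beta(K-2)$ satisfies
$$\beta(K-2)\ge\Big\lceil\frac{rF}{K(K-1)}\Big\rceil\ge\alpha(K-1)-\alpha(K).$$
Equation (8) at $x=1$ now gives $\Phi'(1)=F-\alpha(K-1)$. Removals therefore preserve strict balance.

## IV. Proof of Theorem 1: Rebalancing for Node Addition

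Suppose that a node joins $K$ existing nodes, where $K+1\le N$. Give it an unused point $z_0\in Z$. By Lemma 1 it can learn the pool by listening, but it knows nothing of the remaining rows. We therefore modify each row so that its value at $z_0$ is a pool symbol. Put
$$\alpha'=\alpha(K+1),\qquad\beta=\Big\lceil\frac{rF}{K(K+1)}\Big\rceil .$$

**Algorithm 4: Node addition.**

1. The $K$ old nodes run PUBLISH $\beta$ times.
2. Delete empty rows until $\alpha'$ rows remain.
3. For each row $i$, remove a symbol $m_i$ from the pool. Replace $f_i$ by $(z-z_0)f_i+m_i$ and increase $\kappa_i$ by $1$.
4. All $K+1$ nodes run FILL.

### A. Correctness of Algorithm 4

Step 1 can be run because $\Phi(K)=0$. Each call of PUBLISH empties a row, unless all rows are already empty. Since $\alpha(K)-\alpha'\le\beta$, at most $\alpha'$ rows remain nonempty, and step 2 is possible.

By (7) at $x=0$, the pool then contains $\min(F,\beta K)$ symbols. The integer $\beta K$ is at least $rF/(K+1)$, and so is $F$. The pool therefore contains at least $\alpha'$ symbols, as step 3 requires.

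In step 3, an old node $j$ computes $(z_j-z_0)f_i(z_j)+m_i$, and the new node stores $m_i$. The map $(f_i,m_i)\mapsto(z-z_0)f_i+m_i$ is a linear bijection onto the polynomials of degree less than $\kappa_i+1$. Hence $(\ast)$ is preserved.

Step 3 lengthens every row by one, which shifts the argument of the deficit by one. Lemmas 1 and 2 give
$$\Phi'(x)=\max\big\{0,\ \Phi(x-1)-\beta(K+1-x),\ F-x\alpha'\big\},\qquad1\le x\le K+1.\tag{12}$$
Put $u=(x-1)/K$ and $v=x/(K+1)$, so that $v-u=\frac{K+1-x}{K(K+1)}\ge0$. By (9),
$$\beta(K+1-x)\ge rF(v-u)\ge F\big(\psi(u)-\psi(v)\big).$$
Together with (11), this bounds the second term of (12) by $F\psi(v)$. The other two terms are bounded as before. Thus (11) holds on $K+1$ nodes. Every row is nonempty after step 3, so the new database is also strictly balanced.

### B. Communication Load of Algorithm 4

The traffic is at most $K\beta$, so
$$L_{\mathsf{add}}\le \frac{K^2\beta}{F}\le\frac{rK}{K+1}+\frac{K^2}{F}.$$
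This completes the proof of part 1 of Theorem 1.

For part 3, consider any scheme and fix the history. The contents of the new node are a function of the symbols broadcast in the phase. The possible strings of broadcast symbols form a prefix-free set, because the symbols determine when the phase ends. By Kraft's inequality, the entropy of the broadcast string is at most its expected length. Under strict balance, the traffic is therefore at least $\alpha(K+1)\ge rF/(K+1)$. Dividing by $F/K$ proves part 3. ∎

## V. Lower Bound for the Rebalancing Load for Node Removal

### A. A Lower Bound via Random Cuts

A scheme may choose its speakers according to the history. We handle this by choosing both the removed nodes and the reader's nodes at random, so that the scheme cannot tell which speakers the reader will later contact.

**Lemma 3.** *Consider any scheme run through stages with $K_0>K_1>\cdots>K_t$ nodes, in which each node stores $\alpha_b$ symbols after stage $b$. At each stage, choose the removed nodes uniformly among those present. Let $\gamma_b$ be the expected traffic of stage $b$, and let $\Omega$ be the history through stage $t$. Let $X$ be a uniformly random set of $x$ survivors. Then, for every $0\le a\le t$, the contents after stage $t$ satisfy*
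$$H(D_X\mid\Omega,X)\le x\alpha_a+\sum_{b=a+1}^t\gamma_b\Big(1-\frac x{K_b}\Big).\tag{13}$$

*Proof.* Form a string $E$ as follows. First list the contents of the nodes of $X$ after stage $a$. Then list, in order of transmission, the symbols broadcast in stages $a+1,\dots,t$ by nodes outside $X$.

Given $(\Omega,X)$, an observer can replay these stages while reading $E$ from left to right. At each moment the observer knows the earlier symbols of the phase, and hence knows who speaks next or that the phase has ended. If the speaker is in $X$, the observer computes the symbol. Otherwise the observer reads it from $E$. At the end of each phase, the observer computes the new contents of the nodes of $X$.

This procedure produces $D_X$ and stops exactly at the end of $E$. For fixed $(\Omega,X)$, the possible strings $E$ therefore form a prefix-free set, and
$$H(D_X\mid\Omega,X)\le H(E\mid\Omega,X)\le\mathbb E\,|E|.$$

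Now condition on $W$ and on the history through stage $b$. These determine every speaker in stage $b$. The later removals and the choice of $X$ are uniform, so $X$ is conditionally a uniform $x$-subset of the $K_b$ nodes present. Each speaker is thus outside $X$ with probability $1-x/K_b$. It follows that $\mathbb E\,|E|$ equals the right side of (13). ∎

### B. Exact Optimality of Algorithm 3 (Proof of Theorem 2)

We have $H(D_X)\le F$. Substituting $\gamma_b\le K_b\beta_b$ in (13) and minimizing over $a$ proves part 1.

For part 2, observe that (4) is equivalent to $C_0(x)=\min\{F,x\alpha_0\}$ together with
$$C_t(x)=\min\big\{F,\ C_{t-1}(x)+\beta_t(K_t-x),\ x\alpha_t\big\}.\tag{14}$$
Take $N=K_0$ and start from the initial row database with $\alpha_0$ rows. Its deficit is $F-C_0(x)$.

Suppose that the deficit after stage $t-1$ is $F-C_{t-1}(x)$. Equation (14) gives $C_{t-1}(K_t)\ge C_t(K_t)=F$, so the deficit at $K_t$ is zero. We may therefore run Algorithm 3 with $n=K_t$, $\beta=\beta_t$ and $\alpha'=\alpha_t$. Comparing (8) with (14) shows that the new deficit is $F-C_t(x)$ for all $0\le x\le K_t$. Part 2 follows from (5) by induction.

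The final statement follows from the two parts, since $D_X$ determines $W$ exactly when $H(D_X)=F$. ∎

### C. Optimality of the Load in Theorem 1 (Proof of Part 2)

We may assume that $\varepsilon<L^*$. Put
$$L=L^*-\varepsilon,\qquad u=\frac L{r+L},\qquad\tau=\ln\frac su .$$
By Claim 1, $L<r/(r-1)$. Hence $u<1/r\le s$ and $\tau>0$. The integrand in (1) equals $r$ for $w\le u$ and $L(1-w)/w$ for $w\ge u$, so
$$G_L(s)=ru+L(\tau-s+u).\tag{15}$$
Here $\tau-s+u=\int_u^s\frac{1-w}{w}\,dw>0$. Since $L<L^*$, we have $G_L(s)<1$, that is,
$$\frac{1-ru}{\tau-s+u}>L^*-\varepsilon.\tag{16}$$

Let $\gamma(K)$ be the expected traffic of the removal that takes the system from $K$ to $K-1$ nodes. When $m$ nodes remain, any $\lceil sm\rceil$ of them determine $W$. For $M\le m\le n\le N$, Lemma 3 therefore gives
$$F\le\lceil sm\rceil\Big\lceil\frac{rF}n\Big\rceil+\sum_{K=m+1}^n\gamma(K)\Big(1-\frac{\lceil sm\rceil}{K-1}\Big).\tag{17}$$

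We average (17) over windows of logarithmic length $\tau$. For real $y\in[\ln M,\ \ln N-\tau]$, take $m=\lceil e^y\rceil$ and $n=\lfloor e^{y+\tau}\rfloor$. If $M_0$ is large, this interval is nonempty and $M\le m\le n\le N$.

Since $se^{-\tau}=u$ and $F\ge N^2$, the first term on the right of (17) is at most
$$(se^y+2)\Big(\frac{rF}{e^{y+\tau}-1}+1\Big)\le F\Big(ru+\frac cM\Big),$$
where $c$ depends only on $r$, $s$ and $\varepsilon$. Every $K$ in the sum satisfies $0<\ln K-y\le\tau$, and its coefficient is at most $1-se^{y-\ln K}$. Hence
$$F\Big(1-ru-\frac cM\Big)\le\sum_{\substack{M<K\le N\\0<\ln K-y\le\tau}}\gamma(K)\big(1-se^{y-\ln K}\big).$$

All coefficients here are nonnegative. When we integrate over $y$, each $\gamma(K)$ receives weight at most
$$\int_0^\tau(1-se^{-t})\,dt=\tau-s+u .$$
We obtain
$$\sum_{K=M+1}^N\gamma(K)\ \ge\ F\Big(\ln\frac NM-\tau\Big)\frac{1-ru-c/M}{\tau-s+u}.$$
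Finally, $\sum_{K=M+1}^N1/K\le\ln(N/M)$. For large $M_0$ this yields
$$\frac{\sum_{K}\gamma(K)}{\sum_{K}F/K}\ \ge\ \Big(1-\frac\tau{\ln M_0}\Big)\frac{1-ru-c/M_0}{\tau-s+u}\ \ge\ L^*-\varepsilon,$$
where the last step uses the strict inequality (16).

The left side is a weighted average of the loads of individual removals, so at least one of those loads is at least $L^*-\varepsilon$. This completes the proof of Theorem 1. ∎

## VI. Numerical Comparisons

Table I lists removal loads in the limit of large $K$. The last four columns are computed from (3). The replicated databases tolerate $r-1$ failures, while the coded databases with $s<1$ tolerate $\lfloor(1-s)K\rfloor$. The column $s=1$ applies to any fixed number of failures, as in Remark 1.

**Table I.** Removal load at storage overhead $r$. A dash marks parameters that do not apply.

| $r$ | Replication, uncoded transmissions | Cyclic replication [1] | Optimal replication [2] | $s=1/r$ | $s=1/2$ | $s=3/4$ | $s=1$ |
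|---|---|---|---|---|---|---|---|
| 1.5 | – | – | – | 3 | – | 1.615 | 1.311 |
| 2 | 2 | – | 2 | 2 | 2 | 0.858 | 0.796 |
| 3 | 3 | 2 | 1.5 | 1.5 | 0.656 | 0.545 | 0.525 |
| 10 | 10 | 5.5 | 1.111 | 1.111 | 0.299 | 0.281 | 0.277 |

Most of the saving is available at a high level of reliability. At $r=10$, tolerating the loss of half the nodes costs about 8% more than tolerating a fixed number of failures. Insisting on an MDS code costs about four times as much.

## VII. Conclusion

We have determined the optimal sustained rebalancing load of large coded databases on a broadcast link, for every storage overhead and recovery fraction, when nodes may re-encode their contents. For finite sequences of removals, the explicit scheme meets the lower bound exactly, for all sizes of the reader's set at once. The following questions remain.

- Our databases are not systematic, and reading one file symbol may require many rows. What is the optimal load if every symbol must also be stored uncoded, or must be readable from a few nodes?
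- Our encoding depends on the history. Can $L^*(r,s)$ be attained for $s>1/r$ if the contents must depend only on the file and the current set of nodes?
- The bound for additions assumes that the new node is filled at once. If nodes may fill gradually, what is the region of achievable pairs $(L_{\mathsf{rem}},L_{\mathsf{add}})$?

## Appendix: Proof of Claim 1

Let $0<L\le r/(r-1)$ and $u=L/(r+L)$, so that $u\le1/r\le s$. Splitting the integral (1) at $u$ and using $(r+L)u=L$ gives
$$G_L(s)=ru+L\int_u^s\frac{1-w}{w}\,dw=L\Big(1-s+\ln\frac{s(r+L)}L\Big).$$
This expression is continuous in $(L,s)$ and tends to $0$ as $L\to0$. Its derivative in $L$ is $\int_u^s\frac{1-w}{w}\,dw$, which is positive for $L<r/(r-1)$.

At $L=r/(r-1)$ we have $u=1/r$. Then $G_L(s)\ge1$, with equality exactly when $s=1/r$. Hence $L^*$ is the unique root of (3) in $(0,\frac r{r-1}]$, and it equals $r/(r-1)$ exactly when $s=1/r$. Joint continuity and strict monotonicity in $L$ show that the root is continuous in $s$.

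For the asymptotics, put $\theta=1/L^*\ge1-1/r$. Equation (3) becomes
$$\theta=1-s+\ln s+\ln(1+r\theta).$$
For fixed $s$ and $r\to\infty$, this gives $\theta-\ln\theta=\ln r+O(1)$. Since $\theta$ is bounded away from $0$, it follows that $\theta\sim\ln r$.

For $s=1$, the equation reads $r=(e^\theta-1)/\theta$. As $r\to1$ we have $\theta\to0$ and $r=1+\theta/2+O(\theta^2)$, so $\theta\sim2(r-1)$. ∎
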